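# The Limits of Adversarial Contract Design in Multi-Bundle Data Marketplaces

Claude

*Autonomous unpublished manuscript*

## Abstract

In the adversarial contract design problem of Naghizadeh and Sinha, a seller prices differentially private query bundles for honest buyers and for an adversary who buys in order to attack. They analyze one bundle and one adversary type. We ask how well any fast method can do with many bundles and many adversary types who choose among them, when utilities are explicit piecewise linear functions. We show that the revenue lost to adversaries can be approximated within a factor $e/(e-1)$, up to an arbitrarily small fraction of the non-adversarial revenue. Under the Unique Games Conjecture, no smaller factor is possible. The algorithm earns a constant fraction of the optimal revenue whenever the Price of Adversary ($PoAdv$) is at most a constant smaller than $e$. Under the same conjecture, it is NP-hard to distinguish a $PoAdv$ just above 4 from a nearly exponential one, even with two honest types per bundle and linear adversaries.

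## 1 Introduction

A firm that sells noisy answers to database queries cannot tell an analyst from an attacker. Less noise earns more from the first and loses more to the second. Naghizadeh and Sinha (2019) model this tradeoff as a screening problem, measure its cost by the Price of Adversary, and propose a fast method for repairing the non-adversarial contracts. The guarantee of that method depends on the instance, and on some inputs the method defers to an exact solver. It is natural to ask for the best guarantee that a polynomial-time method can have.

Their marketplace contains many query bundles, but they treat each separately, on the ground that a buyer purchases only one. This is valid if each adversary is tied to a bundle. An attacker, however, may be able to use several bundles and will take the most profitable. Protecting one bundle then helps only if his alternatives are protected too.

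In this paper, we keep their contracts, fines, concave benefits and convex attack gains, and let a population of adversaries choose among the bundles. We call the gap between the non-adversarial revenue and the suitably normalized actual revenue the seller's *loss*.

**Technical contributions:** All results concern explicit piecewise linear utilities. The two lower bounds assume the Unique Games Conjecture.

1. The minimum loss is NP-hard to approximate within any factor below $e/(e-1)$, even if a small constant fraction of the non-adversarial revenue is allowed as additive error (Theorem 1).
2. Revenue is essentially inapproximable even when a design with $PoAdv\le 4+\xi$ exists, for any fixed $\xi>0$ (Theorem 2).
3. A polynomial-time algorithm matches the first bound, and gives a constant-factor revenue guarantee when $PoAdv$ is at most a constant smaller than $e$ (Theorem 3).

The algorithm covers the setting of one bundle and one adversary type. The lower bounds use many of each, and we make no hardness claim for that special case. Proofs that are only sketched in the text are given in full in the appendix.

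## 2 Background

**Unique Games:** An instance is a regular bipartite graph with an alphabet $\Omega$ and a bijection $\psi_{uw}$ of $\Omega$ for each edge. A labeling $\lambda$ satisfies the edge $uw$ if $\lambda(u)=\psi_{uw}(\lambda(w))$. The Unique Games Conjecture (UGC) of Khot (2002) states that for every $\zeta'>0$ there is an alphabet for which the following two cases are NP-hard to distinguish: some labeling satisfies a $1-\zeta'$ fraction of the edges, or none satisfies more than a $\zeta'$ fraction. A proof has been announced (OpenAI 2026). We keep the assumption visible in our statements.

**Random subcubes:** For $x\in\mathbb Z_N^\Omega$ and a list $S$ of coordinates, let $\mathrm{Cube}(x,S)$ be the set of vectors that agree with $x$ outside $S$. We use degree-$d$ influences in the usual Fourier sense. For a Boolean function they sum to at most $d$. The next statement is Theorem 4.1 of Svensson (2013), which builds on Mossel, O'Donnell and Oleszkiewicz (2010) and Bansal and Khot (2009).

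**Fact 1.** *For every $\zeta>0$ and integer $N$ there are $\tau>0$ and integers $t,d$ with the following property. Let $f_1,\dots,f_t:\mathbb Z_N^\Omega\to\{0,1\}$ each have mean at least $\zeta$, and suppose no coordinate has degree-$d$ influence above $\tau$ on two of them. Let $x$ be uniform and let $S$ consist of $\zeta|\Omega|$ independent uniform coordinates. Then all the $f_j$ vanish on $\mathrm{Cube}(x,S)$ with probability at most $\zeta$.*

## 3 Model

**Contracts:** The seller posts a menu for each bundle $B$. We call the collection of menus a *design*. A contract $(p,\epsilon,s)$ has a price $p\ge0$, a privacy level $\epsilon\in[0,1]$ and a fine $s\ge0$. An honest buyer incurs the fine with probability $\gamma\in(0,1]$. Every contract must meet the steady revenue constraint $p\ge(1-\phi)(p+\gamma s)$, where $\phi\in[0,1]$. Each buyer takes at most one contract.

**Honest buyers:** Each honest buyer needs one particular bundle. On a given bundle, type $i\in\{1,\dots,n\}$ has mass $q_i$ and utility $b_i(\epsilon)-p-\gamma s$. Ties are broken in the seller's favor, and the masses over all bundles sum to one. Each $b_i$ is nondecreasing and concave with $b_i(0)=0$. We assume increasing differences (ID): each $b_{i+1}-b_i$ is nondecreasing. Write $Q_i=\sum_{j\ge i}q_j$.

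**Adversarial buyers:** A fraction $\rho\in(0,1)$ of buyers are adversarial, and such a buyer has type $a$ with probability $\pi_a$. A contract on bundle $B$ gives him utility $C_{a,B}(\epsilon)-p-s$, and gives the seller the negative of this amount. The gain $C_{a,B}$ is nondecreasing and convex with $C_{a,B}(0)=0$. It is identically zero on bundles that are useless to him. He takes his best contract in the marketplace, or none.

All functions are continuous and piecewise linear, and all data are rational and listed explicitly. We write $|I|$ for the input length.

### 3.1 Seller's revenue optimization problem

The seller maximizes her expected payoff from a random buyer. Put

$$\kappa=1-\phi+\phi/\gamma,\qquad c_{a,B}=C_{a,B}/\kappa,\qquad \mu_a=\frac{\rho\kappa\pi_a}{1-\rho}.$$

On each bundle, add a dummy type $n+1$ that stands for unsold levels. It has $Q_{n+1}=0$ and a linear benefit, whose slope is the largest slope of any $b_i$ or $c_{a,B}$ on that bundle.

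Given levels $0=\epsilon_0\le\epsilon_1\le\dots\le\epsilon_{n+1}=1$, define the *marginal type* $\theta(x)=i$ for $x\in(\epsilon_{i-1},\epsilon_i]$. The *price curve* is

$$\mathcal P_B(x)=\int_0^x b'_{\theta(y)}(y)\,dy.$$

By ID, raising $\theta$ pointwise raises $\mathcal P_B$.

### 3.2 Privacy levels determine the contracts

The following lemma is the classical reduction of Maskin and Riley (1984). Naghizadeh and Sinha prove its analogue for one adversary type.

**Lemma 1.** *Every design is weakly dominated by one in which, on each bundle, the levels are nondecreasing in the type, $p_i+\gamma s_i=\mathcal P_B(\epsilon_i)$, and the steady revenue constraint is tight. Any nondecreasing levels can be implemented in this way. The resulting revenue is $(1-\rho)V$, where*

$$V=\sum_B \mathrm{Rev}_B-\sum_a\mu_aU_a,$$

$$\mathrm{Rev}_B=\int_0^1Q_{\theta(x)}b'_{\theta(x)}(x)\,dx,\qquad U_a=\max_{B}\max_{x\in[0,1]}\big(c_{a,B}(x)-\mathcal P_B(x)\big).$$

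*Proof.* Write $t=p+\gamma s$. The steady revenue constraint says $\gamma s\le\phi t$. Hence an adversary pays $p+s\le\kappa t$, with equality when the constraint is tight. Honest buyers care only about $t$, so we may make it tight.

Let each honest type take the highest level among his best options. This is also the most expensive of them. By ID these levels are nondecreasing in the type. Delete all unchosen contracts.

The participation constraint of type 1 and the downward incentive constraints give $t_i\le\mathcal P_B(\epsilon_i)$. Raising $t_i$ to this value helps the seller against every buyer. The new prices satisfy all honest constraints, because $b_i-\mathcal P_B$ starts at zero, is nondecreasing up to $\epsilon_i$, and is nonincreasing afterwards.

Summation by parts gives the formula for $\mathrm{Rev}_B$. Finally, $c_{a,B}-\mathcal P_B$ is convex between consecutive levels and nonincreasing beyond $\epsilon_n$. Its maximum is therefore attained at a contract or at zero. ∎

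From now on we consider only designs of this form.

## 4 Analysis of Adversarial Contracting

**Price of Adversary:** Let $R_B^*$ be the maximum of $\mathrm{Rev}_B$, let $R^*=\sum_BR_B^*$, and let $V^*$ be the maximum of $V$. The Price of Adversary of Naghizadeh and Sinha is $PoAdv=R^*/V^*$. We call $D_B=R_B^*-\mathrm{Rev}_B\ge0$ the *shortfall* of a bundle, and define

$$\mathrm{Loss}=R^*-V=\sum_BD_B+\sum_a\mu_aU_a.$$

The minimum loss is $\mathrm{Loss}^*=(1-1/PoAdv)R^*$. Both theorems below hold for any fixed $\rho,\gamma,\phi$.

**Theorem 1.** *Assume the UGC. For every $\alpha<e/(e-1)$ there is a $\delta>0$ such that it is NP-hard to find a design with $\mathrm{Loss}\le\alpha\,\mathrm{Loss}^*+\delta R^*$. This holds even if each benefit has at most three linear pieces and each gain has at most two.*

**Theorem 2.** *Assume the UGC. For every $\xi\in(0,1)$, it is NP-hard to distinguish*

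$$PoAdv\le4+\xi\qquad\text{from}\qquad PoAdv\ge2^{|I|^{1-\xi}},$$

*even if every bundle has at most two honest types and every gain is linear. Unless P = NP, no polynomial-time algorithm earns a $2^{-|I|^{1-\xi}}$ fraction of the optimal revenue on all instances of the first kind.*

The reductions face an obstacle that comes from the screening structure. Raising the price at one privacy level also raises it at all higher levels. Our constructions therefore separate the decisions within a bundle by giving them rapidly increasing monetary scales. An adversary type has a single scale across all bundles, so the adversaries must be ordered consistently throughout the marketplace. This order must not reveal a good design. The next definition and lemma provide such an order.

**Definition 1.** A *test system* has a finite set of *points*, with a distribution $\pi$ and positive integer heights $h$, and a finite set of *tests*, with a distribution $\beta$. A test $B$ is a list of nonempty point sets $\Gamma_1(B),\dots,\Gamma_L(B)$, where every point of $\Gamma_k(B)$ is strictly lower than every point of $\Gamma_{k+1}(B)$. A point set *blocks* $B$ if it meets all $L$ sets.

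**Lemma 2.** *Assume the UGC, and fix $N,L\ge2$ and $\eta>0$. For test systems whose heights are bounded by a suitable constant, the following cases are NP-hard to distinguish.*

- ***Yes:*** *There is a coloring $\chi$ of the points by $\mathbb Z_N$, uniform under $\pi$, for which tests of measure at least $1-\eta$ are good. A test $B$ is good if, for some $\sigma\in\mathbb Z_N$, we have $\chi=\sigma+k$ on $\Gamma_k(B)$ for every $k$.*
- ***No:*** *Every point set $Z$ blocks tests of measure at least $\pi(Z)-\eta$.*

In both reductions, tests become bundles and points give rise to adversary types.

*Proof sketch of Theorem 1.* A bundle has $L$ stages. At each stage the seller can give up about one unit of revenue to raise the price curve. An adversary watches a window of $y$ consecutive stages and is deterred by an increase inside it. In the Yes case, raising the price at every $N$-th stage deters a $y/N$ fraction of these adversaries, for all $y$ at once. In the No case, deterring a fraction of them requires hitting every window of length $y$ in almost the same fraction of bundles. Suitable weights on $y\in[N/e,N]$ give the ratio.

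*Proof sketch of Theorem 2.* A bundle can safely collect either of two units of revenue, but not both. Each unit attracts its own set of adversaries. In the Yes case, the seller collects half of $R^*$ and loses half of that to attacks. In the No case, attacks consume all but an exponentially small part of what she collects.

## 5 Approximation Algorithm

The algorithm first finds a list of designs that is good on average, and then merges them. Merging is the delicate step, because price curves can cross many times and their order statistics need not be price curves.

Fix a bundle and a grid $0=x_0<\dots<x_J=1$. A menu with levels on the grid is a *path*: a nondecreasing sequence $\theta_1,\dots,\theta_J$ of marginal types, one for each cell. Let $d_k(i)=b_i(x_k)-b_i(x_{k-1})$, which is nondecreasing in $i$. The price of the path at $x_k$ is $\sum_{l\le k}d_l(\theta_l)$, and its revenue is $\sum_kQ_{\theta_k}d_k(\theta_k)$.

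**Lemma 3 (Exchange lemma).** *Let $K$ paths have total shortfall $D$, and let $1\le r\le K$. In polynomial time one can find a path with shortfall at most $D/r$ whose price at every grid point is at least the $r$-th largest of the $K$ prices there.*

*Proof.* Call the paths $\theta^1,\dots,\theta^K$. Let $P_i(k)$ be the price of $\theta^i$ at $x_k$, and let $F(k)$ be the $r$-th largest of these prices. For $k=0,\dots,J$, we maintain nondecreasing sequences $\sigma^1,\dots,\sigma^K$ of length $k$, and a set $S$ indexing $r$ largest values of $P_i(k)$, such that:

(a) in each cell the $\sigma^i$ use the same multiset of types as the $\theta^i$, and $\sigma^i$ ends with $\theta^i_k$;

(b) for $i\in S$, the price of $\sigma^i$ is at least $F(l)$ at every $x_l$ with $l\le k$, and at least $P_i(k)$ at $x_k$.

This is trivial for $k=0$. To advance, append $\theta^i_{k+1}$ to each $\sigma^i$. Choose a set $S'$ indexing $r$ largest values of $P_i(k+1)$, overlapping $S$ as much as possible. Property (b) persists on $S\cap S'$.

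Match each $i\in S\setminus S'$ with a distinct $j\in S'\setminus S$. Then $P_j(k)\le P_i(k)$, and maximality of the overlap gives $P_j(k+1)>P_i(k+1)$. Hence $\theta^j_{k+1}>\theta^i_{k+1}$.

Replace $\sigma^j$ by the pointwise maximum of $\sigma^i$ and $\sigma^j$, and replace $\sigma^i$ by their pointwise minimum. Both are nondecreasing and keep their last entries, so (a) holds. The new $\sigma^j$ dominates the old $\sigma^i$, so its price is at least $F$ through $x_k$. Its price at $x_{k+1}$ is at least

$$P_i(k)+d_{k+1}(\theta^j_{k+1})\ge P_j(k+1)\ge F(k+1).$$

Thus (b) holds for $S'$.

At $k=J$, property (a) shows that the total shortfall is still $D$. Each $\sigma^i$ is a path, so its shortfall is nonnegative. One of the $r$ paths indexed by $S$ therefore has shortfall at most $D/r$. ∎

**Algorithm 1.**

1. Discretize the privacy levels and the adversaries' utilities.
2. Use multiplicative weights to compute $K$ designs, as specified in the appendix.
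3. For each $r=1,\dots,K$, apply Lemma 3 to every bundle with this same $r$.
4. Return the best of the resulting designs and the design that sells nothing.

**Theorem 3.** *For every $\delta>0$, Algorithm 1 runs in time polynomial in $|I|$ and $1/\delta$, and returns a design with*

$$\mathrm{Loss}\le\frac e{e-1}\,\mathrm{Loss}^*+\delta R^*.$$

*In particular, if $PoAdv=P<e$, the design earns at least a fraction $\frac{e-P}{e-1}-\delta P$ of the optimal revenue.*

*Proof sketch.* Take $r\approx yK$, with $y$ uniform on $[1/e,1]$. Lemma 3 multiplies the average shortfall by at most $1/y$, which has mean $e/(e-1)$. Suppose that, at each bundle and level, an adversary reaches a given utility in at most a fraction $z$ of the $K$ designs. After merging he reaches it only if $y>1-z$, and this has probability at most $ze/(e-1)$.

## 6 Numerical Example

**Interaction between bundles:** Take two bundles, each with one honest type of mass $1/2$ and benefit $b(x)=x$. One adversary has $c(x)=2x$ on both and weight $\mu=0.6$. Selling at levels $x_1,x_2$ gives

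$$V=\tfrac12(x_1+x_2)-0.6\max(x_1,x_2).$$

Either bundle sold alone loses money. Selling both at level 1 is optimal and gives $V^*=0.4$, so $PoAdv=2.5$.

**Performance of approximation:** As $\delta\to0$, Theorem 3 bounds the ratio $R^*/V$ of the returned design by $(e-1)P/(e-P)$.

| $PoAdv$ | 1.1 | 1.5 | 2 | 2.5 |
|---|---|---|---|---|
| Bound on $R^*/V$ | 1.17 | 2.12 | 4.79 | 19.7 |

## 7 Related Work

The closest work is Naghizadeh and Sinha (2019), from which we take the contracts, the utilities and the Price of Adversary. They show that $PoAdv$ can be unbounded, which means that no good design exists. Theorem 2 shows that a good design may exist and yet be impossible to approach efficiently. Recent hardness results for data pricing arise from budgets (Chaudhury et al. 2026) or arbitrage (Wu et al. 2026). Neither is present here, and without adversaries our problem is solvable in polynomial time.

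Rounding at a random threshold is due to Goemans; see Williamson and Shmoys (2011). Geunes et al. (2011) use it for supply chain problems with market choice, obtaining the factor $e/(e-1)$ for lot-sizing. Van den Heuvel et al. (2012) prove hardness for the profit version of that problem. The final calculation in Theorem 3 is the same as in Geunes et al. Lemma 3 is what makes it available for incentive-compatible menus.

The first half of the proof of Lemma 2 adapts the subcube test of Bansal and Khot (2009) and Svensson (2013). The second half is a standard averaging over scales, as in the local repetition lemma of Feige, Koren and Tennenholtz (2014). Our contribution to the lower bounds is their combination with the two market constructions.

## 8 Conclusion

When adversaries choose among bundles, $e/(e-1)$ is the best polynomial-time approximation factor for the seller's loss, under the UGC and up to a small additive error. For revenue, constant-factor approximation is possible below $PoAdv=e$ and, under the UGC, fails above $PoAdv=4$. We have not located the transition within $[e,4]$.

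## Appendix

In the constructions we choose the masses $q_i$, the weights $\mu_a$ and the interval of levels freely. To obtain an instance with prescribed $\rho,\gamma,\phi$, rescale the levels to $[0,1]$ and multiply all masses and weights by one small number. Then add a bundle with a zero-benefit honest type, and a zero-gain adversary type, to complete the two distributions. This multiplies $R^*$, $V$ and $\mathrm{Loss}$ by the same known factor. All unspecified gains are zero.

### Lemma 2

*Proof.* **A system without heights.** Choose $\zeta\le\eta/(2L+8)$ with $1/\zeta$ an integer, and take $\tau,t,d$ from Fact 1. Choose $r$ so that $\Pr[\mathrm{Bin}(r,\zeta)\ge t]\ge1-\zeta$. Start from a Unique Games instance whose error $\zeta'$ satisfies $r\zeta'\le\zeta$ and $(rd/\tau)^2\zeta'\le\zeta$. Taking disjoint copies of the alphabet makes $\zeta|\Omega|$ an integer.

The points are the pairs $(w,z)$, with $w$ a right vertex and $z\in\mathbb Z_N^\Omega$, under the uniform distribution. A test consists of a uniform left vertex $u$, independent uniform neighbors $w_1,\dots,w_r$, and $x,S$ as in Fact 1. Its sets are

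$$\Gamma_k=\{(w_j,\,z\circ\psi_{uw_j}) : j\le r,\ z\in\mathrm{Cube}(x+k\mathbf 1,S)\}.$$

The system has polynomial size.

Suppose $\lambda$ satisfies a $1-\zeta'$ fraction of the edges. The coloring $\chi(w,z)=z_{\lambda(w)}$ is uniform. With probability at least $1-2\zeta$, all $r$ sampled edges are satisfied and $\lambda(u)\notin S$. In that event $\chi=x_{\lambda(u)}+k$ on $\Gamma_k$, so the test is good.

Suppose instead that no labeling satisfies more than a $\zeta'$ fraction. Given $Z$, let $f_w(z)$ indicate whether $(w,z)\in Z$, and call $w$ *heavy* if $\mathbb E f_w\ge\zeta$. At least a fraction $\pi(Z)-\zeta$ of right vertices are heavy. By regularity, at least a fraction $\pi(Z)-2\zeta$ of left vertices have at least a $\zeta$ fraction of heavy neighbors. So at least $t$ of the $w_j$ are heavy with probability at least $\pi(Z)-3\zeta$.

Let $I_w$ be the set of coordinates with degree-$d$ influence above $\tau$ on $f_w$. It has at most $d/\tau$ elements. Label each $w$ randomly from $I_w$ (arbitrarily if $I_w$ is empty), and label each $u$ so as to satisfy a random incident edge. The expected fraction of satisfied edges is at least

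$$(\tau/d)^2\Pr\big[\psi_{uw_1}(I_{w_1})\cap\psi_{uw_2}(I_{w_2})\ne\emptyset\big].$$

This is at most $\zeta'$. Hence the $r$ sets $\psi_{uw_j}(I_{w_j})$ are pairwise disjoint except with probability $\zeta$.

When they are disjoint and $t$ neighbors are heavy, apply Fact 1 to the corresponding functions $z\mapsto f_{w_j}(z\circ\psi_{uw_j})$. Each $\Gamma_k$ then misses $Z$ with probability at most $\zeta$. In total, $Z$ blocks measure at least $\pi(Z)-(L+4)\zeta\ge\pi(Z)-\eta/2$.

**Adding heights.** Take a complete $L$-ary tree of depth $T=\lceil4L/\eta^2\rceil$, with leaves numbered from left to right. Draw a node $\nu$ by choosing a uniform depth in $\{0,\dots,T-1\}$ and then a uniform node at that depth.

Let $Y$ be a set of leaves of density $p$, and let $p_\nu$ be its density below $\nu$. Along a random root-to-leaf path these densities form a martingale in $[0,1]$. Its expected squared increments therefore sum to at most 1. Call $\nu$ *deficient* for $Y$ if some child of $\nu$ has no leaf of $Y$ below it. At such a node the conditional expected squared increment is at least $p_\nu^2/L$. By Cauchy–Schwarz,

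$$\mathbb E[p_\nu\mathbf 1_{\nu\text{ deficient}}]\le\sqrt{L/T}\le\eta/2.$$

Since $\mathbb E p_\nu=p$, it follows that

$$\Pr[\nu\text{ is not deficient for }Y]\ge p-\eta/2.\tag{1}$$

The new points are pairs of an old point and a uniform leaf, with the leaf number as height. The new tests are pairs $(B,\nu)$. The $k$-th set of $(B,\nu)$ is the product of $\Gamma_k(B)$ with the leaves below the $k$-th child of $\nu$. The heights are ordered as required and are at most $L^T$. In the Yes case, keep the old coloring.

In the No case, let $Z$ be a set of new points. Let $Z_\nu$ contain the old points $a$ such that $\nu$ is not deficient for $\{\ell:(a,\ell)\in Z\}$. If $Z_\nu$ blocks $B$, then $Z$ blocks $(B,\nu)$. By (1), the blocked measure is at least $\mathbb E_\nu\pi(Z_\nu)-\eta/2\ge\pi(Z)-\eta$. ∎

### Theorem 1

*Proof.* Fix a large $N$, and set $L=N!$ and $y_0=\lceil N/e\rceil$. Fix an integer $M\ge4$ and a small $\eta$. Take a test system from Lemma 2, and put $g(a)=M^{h(a)}$.

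**Honest buyers.** Create one bundle for each test $B$. Its masses are multiplied by $\beta(B)$; we omit this factor when discussing a single bundle. Let $A_k=\max_{a\in\Gamma_k}g(a)$. For $a\in\Gamma_i$, the order of the heights gives

$$\sum_{k<i}A_k\le 2g(a)/M,\qquad A_k\ge g(a)\ \text{ for }k\ge i.\tag{2}$$

Set

$$\Delta=M\sum_kA_k,\qquad\Lambda=2L\Delta,\qquad G_k=\Lambda(L+1-k),$$

$$v_0=\Delta G_1,\qquad v_k=v_{k-1}+MA_k.$$

Thus $v_L=v_0+\Delta=v_0(1+1/G_1)$.

Levels range over $[0,L]$. *Stage* $k$ is the interval $(k-1,k]$, and its *head* is $(k-1,k-1+1/M]$. The types are $1^-<1^+<\dots<L^-<L^+$, defined as follows.

- Type $k^-$ has slope $v_{k-1}$ on $[0,k]$ and slope zero afterwards. Its tail mass is $Q_{k^-}=G_k/v_{k-1}$.
- Type $k^+$ has slope $v_k$ from 0 to the end of the head of stage $k$, then slope $v_{k-1}$ up to $k$, and then slope zero. Its tail mass is $Q_{k^+}=(G_k-1)/v_{k-1}$.

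The benefits are concave and satisfy ID. The tail masses are positive and decreasing. The gains defined below have slopes at most $v_L$, so the dummy type has slope $v_L$.

On stage $k$, the revenue density $Q_\theta b'_\theta$ is:

- $0$ if $\theta<k^-$;
- $G_k$ if $\theta=k^-$;
- in $[G_k-1,G_k]$ on the head, and $G_k-1$ off the head, if $\theta=k^+$;
- at most $G_k-\Lambda+1\le G_k-\Lambda/2$ if $\theta>k^+$.

So $R_B^*=\sum_kG_k$, and the shortfall is the integral of the density's deficit from $G_k$. Since the heights are bounded, $R^*$ is bounded by a constant.

**Adversaries.** For $y_0\le y<N$ let $\omega_y=L/y-L/(y+1)$, and let $\omega_N=L/N$. Then $\sum_{y'\ge y}\omega_{y'}=L/y$. Create a type $(a,y)$ of weight $\pi(a)\omega_y/g(a)$ for each point $a$ and each $y_0\le y\le N$.

Put $W_j=\sum_{k\le j}v_{k-1}$. If $a\in\Gamma_i(B)$ and $j=i+y-1\le L$, the gain of this type on $B$ is

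$$c(x)=\max\{0,\ W_j+g(a)+v_j(x-j)\}.$$

We call $\{i,\dots,j\}$ its *window* on $B$. The gain is convex and nondecreasing. It vanishes at zero because $jv_j-W_j\ge MA_j\ge g(a)$.

**Yes case.** For a set $S$ of stages, use marginal type $k^+$ on each stage $k\in S$, and $k^-$ on the other stages. The shortfall is at most $|S|$, and

$$\mathcal P_B(j)=W_j+\sum_{k\in S,\,k\le j}A_k.$$

The slope of $\mathcal P_B$ is at most $v_j$ before $j$ and at least $v_j$ after $j$. So the utility of $(a,y)$ on this bundle is $\max\{0,\ g(a)-\sum_{k\in S,\,k\le j}A_k\}$. This is at most $g(a)$, and by (2) it is zero if the window meets $S$.

On a good bundle take $S=\{k:\sigma+k=0 \bmod N\}$. On the other bundles take all stages. Type $(a,y)$ can then profit only if none of $\chi(a),\dots,\chi(a)+y-1$ is zero modulo $N$. This has probability $1-y/N$. Hence

$$\mathrm{Loss}^*\le\frac LN+\eta L+\sum_y\omega_y\Big(1-\frac yN\Big)=\frac L{y_0}-\frac LN\sum_{y=y_0+1}^N\frac1y+\eta L.\tag{3}$$

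**No case.** Take any design, and let $Z_y=\{a:U_{a,y}<(1-3/M)g(a)\}$. We claim that

$$Z_y\text{ blocks }B\quad\Longrightarrow\quad D_B\ge(1-1/M)L/y.\tag{4}$$

We may assume $D_B\le L$. Let $S$ be the set of stages $k$ on whose head $\theta\ge k^+$ somewhere. Since $\theta$ is nondecreasing, the deficit is at least 1 on the part of such a stage after its head. Thus $D_B\ge(1-1/M)|S|$.

The levels at which $\theta$ exceeds the type $k^+$ of their stage have total length at most $2D_B/\Lambda\le1/\Delta$. At these levels the slope exceeds $v_{k-1}$ by at most $\Delta$. Elsewhere it exceeds $v_{k-1}$ only on the heads of stages in $S$, and there by at most $MA_k$. Therefore

$$\mathcal P_B(j)\le W_j+\sum_{k\in S,\,k\le j}A_k+1.$$

Suppose a window $\{i,\dots,j\}$ of length $y$ misses $S$. Choose $a\in Z_y\cap\Gamma_i(B)$. By (2) and $g(a)\ge M$,

$$U_{a,y}\ge c(j)-\mathcal P_B(j)\ge g(a)-2g(a)/M-1\ge(1-3/M)g(a).$$

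This contradicts $a\in Z_y$. So $S$ meets every window of length $y$. Since $y$ divides $L$, we get $|S|\ge L/y$, which proves (4).

Applying (4) with the smallest $y$ for which $Z_y$ blocks $B$ gives

$$D_B\ge(1-3/M)\sum_y\omega_y\mathbf 1[Z_y\text{ blocks }B].$$

Averaging over bundles, the total shortfall is at least $(1-3/M)\sum_y\omega_y(\pi(Z_y)-\eta)$. By the definition of $Z_y$, the adversaries cost at least $(1-3/M)\sum_y\omega_y(1-\pi(Z_y))$. Adding the two bounds,

$$\mathrm{Loss}\ge(1-3/M)(1-\eta)L/y_0.\tag{5}$$

As $N\to\infty$, the quantity $(y_0/N)\sum_{y=y_0+1}^N1/y$ tends to $1/e$. Choose $N$ large, and then $M$ large and $\eta$ small, so that the bound in (5) exceeds $\alpha$ times the bound in (3). Both bounds are constants and $R^*$ is bounded. The gap therefore survives an additive error $\delta R^*$ for some constant $\delta>0$. ∎

### Theorem 2

*Proof.* Apply Lemma 2 with $N=L=2$ and a small $\eta$. Add a point $a_-$, lower than all others, to every $\Gamma_1$. Add a point $a_+$, higher than all others, to every $\Gamma_2$. For a large integer $M$, put $g(a)=M^{2h(a)}$. Each original point becomes an adversary type of weight $\pi(a)/g(a)$. Each of $a_\pm$ becomes a type of weight $\eta/g(a_\pm)$.

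**Honest buyers.** Create one bundle for each test $B$, again with masses multiplied by $\beta(B)$. Let $G=\max_{a\in\Gamma_1}g(a)$ and $v=2GM^2$. Note that $g(a)\ge M^2G$ on $\Gamma_2$. Define

$$b_1(x)=G\min(M^2x,1),\qquad b_2(x)=vx+MG\min(M^3x,1),$$

with tail masses $Q_1=1/G$ and $Q_2=1/v$. These benefits are concave and satisfy ID.

Type 1 has revenue density $M^2$ up to level $M^{-2}$ and zero afterwards. Type 2 has density $1+M^2/2$ up to level $M^{-3}$ and 1 afterwards. Hence $R^*=2-M^{-2}$.

**Adversaries.** On this bundle the gains are:

- $c(x)=(G+g(a))M^2x$ for $a\in\Gamma_1$;
- $c(x)=(v+g(a))x$ for $a\in\Gamma_2$;
- $c(x)=(v+MG)x$ for one further type, the *guard* of $B$. He has weight $\beta(B)/(MG)$ and uses no other bundle.

**Yes case.** Consider two menus.

- Menu 1 has $\epsilon_1=\epsilon_2=M^{-2}$ and revenue 1. It gives utility $g(a)$ on $\Gamma_1$, at most $2g(a)/M^2$ on $\Gamma_2$, and at most $2G$ to the guard.
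- Menu 2 has $\epsilon_1=0$ and $\epsilon_2=1$, and revenue at least 1. It gives utility at most $g(a)$ on $\Gamma_2$, and zero on $\Gamma_1$ and to the guard.

On each good bundle, use the menu $k$ for which the original points of $\Gamma_k$ have color 0. Sell nothing on the other bundles. Every point then has $U_a\le g(a)$, and points of color 1 have $U_a\le2g(a)/M^2$. Hence

$$V^*\ge1-\eta-\Big(\frac12+2\eta+\frac2{M^2}+\frac2M\Big)\ge\frac12-3\eta-\frac4M.$$

For small $\eta$ and large $M$, this gives $PoAdv\le4+\xi$ and $V^*\ge1/4$.

**No case.** Take any design. On each bundle let

$$z_1=\min(M^2\epsilon_1,1),\qquad z_2=\max(\epsilon_2-1/M,0),\qquad z(B)=\max(z_1,z_2).$$

The bundle's revenue is at most $z_1+\epsilon_2+1/(2M)$. If $\epsilon_1<M^{-3}$, then $z_1<1/M$. Otherwise $\mathcal P_B(\epsilon_2)\le v\epsilon_2$, so the guard costs at least $\beta(B)\epsilon_2$. In both cases, the weighted revenue minus the guard's cost is at most $\beta(B)(z(B)+3/M)$.

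Put $r_a=U_a/g(a)$. For $a\in\Gamma_1$, evaluating $c-\mathcal P_B$ at $z_1/M^2$ gives $r_a\ge z_1$. For $a\in\Gamma_2$, the bounds $\mathcal P_B(\epsilon_2)\le v\epsilon_2+MG$ and $MG\le g(a)/M$ give $r_a\ge z_2$.

So, for $u\ge0$, the original points with $r_a\le u$ block no test with $z(B)>u$. The No condition yields

$$\beta\{B:z(B)>u\}\le\pi\{a:r_a>u\}+\eta.$$

Integrate from 0 to $\max_Bz(B)$, which is at most $r_{a_-}+r_{a_+}$. We obtain

$$\sum_B\beta(B)z(B)\le\sum_a\pi(a)r_a+\eta(r_{a_-}+r_{a_+}).$$

The right side is exactly the cost of the adversaries other than the guards. Therefore $V^*\le3/M$ and $PoAdv\ge M/3$.

**Size.** If the test system has size $s$, then $|I|\le s^{O(1)}\log M$. Take $\log_2M$ to be a sufficiently large power of $s$. The reduction remains polynomial, and $M>12\cdot2^{|I|^{1-\xi}}$. This proves the first assertion. In the Yes case, a $2^{-|I|^{1-\xi}}$ fraction of $V^*$ exceeds $3/M$, which proves the second. ∎

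### Theorem 3

*Proof.* We prove the bound with $6\delta$ in place of $\delta$, taking $1/\delta$ to be an integer.

The revenue of a bundle is linear in the levels once each level is confined between consecutive breakpoints of the benefits. So some non-adversarial optimum has all its levels at breakpoints or endpoints, and $R^*$ can be found by a longest-path computation. If $R^*=0$, sell nothing. Otherwise scale the masses and weights so that $R^*=1$.

**Discretizing levels.** The grid of a bundle contains 0, 1 and, for each nonzero $b_i$, the first levels at which $b_i$ reaches the multiples of $\delta b_i(1)/n$. Round the levels of an optimal design down to the grid. This raises $\theta$, so no $U_a$ increases.

Each term of $\mathrm{Rev}_B=\sum_iQ_i(b_i(\epsilon_i)-b_i(\epsilon_{i-1}))$ falls by at most $\delta Q_ib_i(1)/n$. Also $Q_ib_i(1)\le R_B^*$, since the seller could offer level 1 alone at price $b_i(1)$. So some grid design has loss at most $\mathrm{Loss}^*+\delta$.

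Let $\Sigma$ be the set of *sites* $(B,x)$, where $x$ is a positive grid point of $B$. In a grid design, every positive $U_a$ is attained at a site.

**Discretizing utilities.** Let $m$ be the number of adversary types, and let $\omega=\delta/m$. Create an *alarm* $(a,l)$ for each $a$ and each $l=1,\dots,1/\omega$. It *rings at* the site $(B,x)$ if $\mu_a(c_{a,B}(x)-\mathcal P_B(x))\ge l\omega$. Each alarm has weight $\omega$, so their total weight is $m$. For a grid design, put

$$\widehat{\mathrm{Loss}}=\sum_BD_B+\omega\cdot\#\{\text{alarms that ring at some site}\}.$$

The alarms of type $a$ contribute between $\min(1,\mu_aU_a)-\omega$ and $\mu_aU_a$. Hence

$$\min(1,\mathrm{Loss})-\delta\le\widehat{\mathrm{Loss}}\le\mathrm{Loss}.\tag{6}$$

**Computing the $K$ designs.** We use the standard multiplicative weights guarantee (Arora, Hazan and Kale 2012). With $|\Sigma|$ experts and rewards in $[0,1]$, after $K=O(\omega^{-2}\log(2|\Sigma|))$ rounds the learner's average reward is at least that of the best expert minus $\omega$.

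Each alarm $j$ runs its own learner, with the sites as experts and reward 1 at the sites where it rings. In round $t$, given the learners' distributions $p_j^t$, we choose a grid design that minimizes

$$\sum_BD_B+\omega\sum_jp^t_j(\text{sites at which }j\text{ rings})\tag{7}$$

to within $\delta$. Expression (7) is at most $\widehat{\mathrm{Loss}}$, so the chosen design has value at most $\mathrm{Loss}^*+2\delta$.

This minimization takes polynomial time. It separates over bundles, and on one bundle the objective is a constant plus

$$\sum_k\big[-Q_{\theta_k}d_k(\theta_k)+\Phi_k(\mathcal P_B(x_k))\big].$$

Here the first term lies in $[-1,0]$, and $\Phi_k$ is nonincreasing with values in $[0,m]$. Round each of the two terms down to a multiple of $\delta/(2|\Sigma|)$. The total error over all bundles is at most $\delta$, and there are polynomially many possible partial sums.

Now extend paths one cell at a time. For each length, last type and rounded partial sum, keep one prefix of highest price. A higher price never increases a later rounded term, so this finds an optimum of the rounded objective.

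Let $\bar D$ be the average total shortfall of the $K$ chosen designs. Let $z_j$ be the maximum, over sites, of the fraction of these designs in which alarm $j$ rings at that site. Averaging (7) and applying the learners' guarantees gives

$$\bar D+\omega\sum_jz_j\le\mathrm{Loss}^*+2\delta+m\omega=\mathrm{Loss}^*+3\delta.\tag{8}$$

**Merging.** Draw $y$ uniformly from $[1/e,1]$, and apply Lemma 3 to every bundle with $r=\lceil Ky\rceil$. The total shortfall is at most $K\bar D/r\le\bar D/y$, whose expectation is $\frac e{e-1}\bar D$.

Suppose alarm $j$ rings at a site of the merged design. It then rings there at every lower price, and hence in at least $K-r+1>K(1-y)$ of the original designs. So $y>1-z_j$, which has probability at most $\frac e{e-1}z_j$. By (8), some $r$ gives

$$\widehat{\mathrm{Loss}}\le\frac e{e-1}(\mathrm{Loss}^*+3\delta).$$

Selling nothing has loss 1. By (6), the returned design therefore has loss at most

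$$\frac e{e-1}(\mathrm{Loss}^*+3\delta)+\delta\le\frac e{e-1}\mathrm{Loss}^*+6\delta.$$

Running the algorithm with $\delta/6$ gives the stated bound. The revenue guarantee follows by substituting $\mathrm{Loss}^*=R^*-V^*$ and $R^*=PV^*$. ∎
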